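\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{\textit{(\alph{enumi})}}

\title{A Short Analysis of Online Newton Step\\ for Bandit Convex Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fokkema, van der Hoeven, Lattimore and Mayo that adversarial bandit convex optimisation admits an efficient algorithm with regret $d^{3.5}\sqrt n\operatorname{polylog}(n,d,1/\delta)$. We write online Newton step in homogeneous coordinates, control its gradient and Hessian errors with one matrix martingale, and cancel them by solving one linear system. The argument gives the exponent $2$ in place of $3.5$ and also covers their stochastic bound.
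\end{abstract}

\section{Introduction}

In bandit convex optimisation a learner must minimise a sequence of convex functions while seeing one noisy value of each. Let $K\subset\R^d$ be a convex body and let $\ell_1,\dots,\ell_n:K\to[0,1]$ be convex losses selected by an adversary. In round $t$ the learner plays $A_t\in K$ and is told $\ell_t(A_t)+\xi_t$, where $\xi_t$ is subgaussian noise. Its regret is
\[
\Reg_n=\sup_{x\in K}\sum_{t=1}^n\big(\ell_t(A_t)-\ell_t(x)\big).
\]
The main theorem of Fokkema et al.\ \cite{FHLM} is the following statement with $d^{3.5}$ in place of $d^2$.

\begin{theorem}\label{thm:main}
Given a membership oracle for $K$, a polynomial-time algorithm achieves
\[
\Reg_n\le d^{2}\sqrt n\operatorname{polylog}(n,d,1/\delta)
\]
with probability at least $1-\delta$.
\end{theorem}

We deduce it from a bound involving a logarithmic factor $L$ and a geometric constant $M\in[d^{-1/2},1]$, both defined below. Since the losses may all be equal, this bound includes the stochastic bound of \cite[Theorem 2]{FHLM}, with the same $M$.

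\begin{theorem}\label{thm:M}
If $\ball(1)\subset K\subset\ball(4d)$, then with probability at least $1-\delta$ the algorithm of Section~\ref{sec:alg} satisfies
\[
\Reg_n\le 24\,Md^2L^4\sqrt n .
\]
\end{theorem}

These rates are known \cite{BJLR}. Our contribution is the proof, which uses no lemma from the bandit literature. Beyond elementary inequalities, Theorem~\ref{thm:M} needs only Gaussian integration by parts, Gaussian concentration, Hoeffding--Azuma and Golden--Thompson.

\paragraph{Notation}
We write $\norm\cdot$ for the euclidean and operator norms, $\ball(r)$ for the centred ball of radius $r$, and $I$ for an identity matrix. For symmetric $A$, not necessarily positive, $\norm x_A^2=x^\top Ax$. The lift of $x\in\R^d$ is $\hat x=(x,1)\in\R^{d+1}$. Expectation given the first $t$ rounds is $\E_t$. Throughout, $\delta\in(0,1)$ and
\[
L=C\log(2nd/\delta),
\]
with $C$ a sufficiently large universal constant.

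\paragraph{Related work}
Online Newton step \cite{HAK} was combined with Gaussian exploration by Lattimore and Gy\"orgy \cite{LG}. Restarting when the regret is negative goes back to \cite{HL,BEL,SRN}. The proof in \cite{FHLM} combines these ideas with an optimistic surrogate, shrinking focus regions, negative bonuses and uniform concentration over those regions. From that paper we take the convex extension, which adapts one of Mhammedi \cite{Mh}, and the idea of charging large observations to curvature. Lattimore \cite[Chapter 11]{Lat} lowered the exponent to $2.5$.

Bakhtiari et al.\ \cite{BJLR} proved Theorem~\ref{thm:M} up to logarithmic factors. They removed the bonuses and used the derivatives of the plain Gaussian smoothing, as we do. Our Lemma~\ref{lem:tilt}(c) is a variant of their regret switching lemma, and their restarts are also paid for by a leftover curvature term. They retain a focus region, minimise over it to test for restarts, and must show that a minimiser over this region is a global one. None of these three steps occurs here.

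He and Zhang \cite{HZ} already use a scalar restart test with no focus region. Their method has cheaper rounds and smaller logarithmic factors than ours. It involves a non-Gaussian exploration law with its Stein kernel, a state formed by composing random affine maps, and a centre that may leave $K$, with the feedback renormalised to compensate. We need none of these. Our state is a sum of matrices, so its error is a martingale. They also report a $d^{1.5}\sqrt n$ bound in \cite{mt}, which we know only through their account.

Lifting by one dimension is familiar from linear bandits \cite{LLWZ,ZL}. Our matrix concentration lemma adapts the method of Ahlswede and Winter \cite{AW}; see also \cite{Tr}.

\paragraph{Noise}
Conditionally on the past and on the learner's randomisation in round $t$, we assume that $\xi_t$ has mean zero and $\exp(\xi_t^2)$ has mean at most $2$. Its conditional variance is then at most $1$. The proof allows $\ell_t$ to depend on the first $t-1$ rounds.

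\paragraph{Regularity of constraint set}
Regret is invariant under affine changes of coordinates, so we assume
\begin{equation}\label{eq:round}
\ball(1)\subset K\subset\ball(4d).
\end{equation}
Section~\ref{sec:alg} recalls how to arrange this efficiently. The Minkowski functional $\pi(x)=\inf\{r>0:x\in rK\}$ is then sublinear and $1$-Lipschitz. As in \cite{FHLM}, $M$ is the larger of $d^{-1/2}$ and the average of $\pi$ over the unit sphere. Theorem~\ref{thm:main} uses only the trivial bound $M\le1$.

\section{Overview of the analysis}

This section is motivation only. The learner samples from $\mathcal N(\mu_t,\Sigma_t)$ and obtains estimates $g_t,H_t$ of the smoothed gradient and Hessian $\bar g_t,\bar H_t$. It stores the quadratic
\[
\norm{\hat x}_B^2=\norm{\hat x}_{B_1}^2+\eta\lambda\sum_t\norm{x-\mu_t}_{H_t}^2
\]
as a $(d+1)\times(d+1)$ matrix $B$, where $\norm{\hat x}_{B_1}\le\sqrt2R$ on $K$. Let $\bar B$ be the same matrix built from $\bar H_t$. Let $\mu$ be the latest iterate and $m=\norm{\hat\mu}_B$.

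\paragraph{Online Newton step}
In this notation the usual bound on the linearised regret is affine in the comparator:
\[
\eta\sum_t\ip{g_t,\mu_t-x}\le\ip{\hat x,B\hat\mu}-m^2/2 .
\]
The difficulty is that $B\hat\mu$ may be very large.

\paragraph{Cancelling the comparator}
Convexity lets us replace $\bar g_t$ by $\bar g_t+\bar H_ta_t$ for any short vector $a_t$, even one chosen in hindsight. In this way we can subtract $\ip{\hat x,(\bar B-B_1)y}$ for any $y$ with $\norm y_{\bar B}=O(R)$. With exact estimates, the choice $y=\hat\mu$ would leave
\[
\ip{\hat x,B_1\hat\mu}-m^2/2\le\sqrt2Rm-m^2/2 .
\]
This is always $O(R^2)$, and it is negative once $m/R$ is large. We therefore restart when $m>6R$, which is also what keeps the vectors $a_t$ short. With noisy estimates we perturb $y$ so that the errors cancel too.

\section{Convex extensions}

Fix $\eps\in(0,1/2]$, and put $K_\eps=(1-\eps)K$ and $\pi_+(x)=\max(1,\pi(x)/(1-\eps))$. By sublinearity,
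\begin{equation}\label{eq:pi}
\pi_+(x)\le1+2\pi(x-\mu)\le1+2\norm{x-\mu}\qquad\text{for }\mu\in K_\eps .
\end{equation}
Extend the losses from $K_\eps$ to $\R^d$ by
\[
f_t(x)=\pi_+(x)\,\ell_t\Big(\frac{x}{\pi_+(x)}\Big)+\frac{\pi_+(x)-1}{\eps}.
\]

\begin{lemma}\label{lem:ext}
The function $f_t$ is convex, is $(4/\eps)$-Lipschitz, equals $\ell_t$ on $K_\eps$, and satisfies
\[
\ell_t\big(x/\pi_+(x)\big)\le f_t(x)\le1+2(\pi_+(x)-1)/\eps .
\]
\end{lemma}

\begin{proof}
The last two claims follow from the definition. Perspectives of convex functions are convex, so $\phi(x,r)=r\ell_t(x/r)+(r-1)/\eps$ is jointly convex on $\{r>0,\ r\ge\pi(x)\}$. For $r=\pi_+(x)$, the point $(x,(1-\eps)r)$ is in this set and
\[
\phi(x,r)-\phi(x,(1-\eps)r)\ge-(1-\eps)r+r\ge0 .
\]
Hence $\phi(x,\cdot)$ is non-decreasing on $[\pi_+(x),\infty)$. So $f_t(x)=\min_{r\ge\pi_+(x)}\phi(x,r)$ is a partial minimum of a convex function over a convex set, and is convex. Finally, $f_t(x)\le1+4\norm x/\eps$ by \eqref{eq:pi}, so
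\[
f_t(x+u)-f_t(x)\le\lim_{r\to\infty}\frac{f_t(x+ru)-f_t(x)}{r}\le\frac{4\norm u}{\eps}.\qedhere
\]
\end{proof}

\section{Affine surrogates}\label{sec:sur}

Let $f:\R^d\to[0,\infty)$ be convex and $G$-Lipschitz. Let $X\sim\mathcal N(\mu,\Sigma)$ and $Z=\Sigma^{-1}(X-\mu)$, and define
\[
\bar g=\E[f(X)Z],\qquad \bar H=\E[f(X)(ZZ^\top-\Sigma^{-1})],\qquad h=\tr(\Sigma\bar H).
\]
The first two are the gradient and Hessian at $0$ of the convex function $u\mapsto\E f(X+u)$. The gradient $f'$ exists almost everywhere, and integration by parts gives
\begin{equation}\label{eq:stein}
\bar g=\E[f'(X)],\qquad\bar H=\E[f'(X)Z^\top],\qquad h=\E\ip{f'(X),X-\mu}.
\end{equation}
Part (c) below gives global affine lower bounds on $f$, up to a negligible error. They come from reweighting its tangent planes.

\begin{lemma}\label{lem:tilt}
In this setting:
\begin{enumerate}
\item $0\preceq\bar H\preceq G\norm{\Sigma^{-1}}^{1/2}I$ and $h\le G\sqrt{\tr\Sigma}$.
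\item $\E[(f(X)-2f(\mu))_+]\le2h$.
\item For all $x,a\in\R^d$ with $\norm a_{\Sigma^{-1}}^2\le1/L$,
\[
\E f(X)-f(x)\le\ip{\bar g+\bar Ha,\mu-x}+2h+4G\norm{x-\mu}e^{-L/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from convexity, \eqref{eq:stein} and Cauchy--Schwarz. For the rest, set
\[
D(x)=f(x)-f(X)-\ip{f'(X),x-X}\ge0,\qquad\beta=\E f(X)-f(\mu)\ge0 .
\]
By \eqref{eq:stein}, $\E D(\mu)=h-\beta$, so $\beta\le h$. The variable $f(X)+f(2\mu-X)-2f(\mu)$ is non-negative, is at least $f(X)-2f(\mu)$, and has mean $2\beta$. This proves (b).

For (c), let $\theta=\ip{a,Z}$, a centred Gaussian with variance at most $1/L$. Since $D(x)-D(\mu)=f(x)-f(\mu)-\ip{f'(X),x-\mu}$, we get from \eqref{eq:stein} that
\[
f(x)-f(\mu)-\ip{\bar g+\bar Ha,x-\mu}=\E\big[(1+\theta)(D(x)-D(\mu))\big].
\]
The integrand is at least $-2D(\mu)$ when $|\theta|\le1$, and at least $-4G\norm{x-\mu}|\theta|$ otherwise. As $\E[|\theta|\mathbf 1(|\theta|>1)]\le e^{-L/2}$, the right side is at least $2\beta-2h-4G\norm{x-\mu}e^{-L/2}$. Substitute $f(\mu)=\E f(X)-\beta$ and use $\beta\ge0$.
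\end{proof}

\section{Algorithm}\label{sec:alg}

The state is a point $\mu_t\in K_\eps$ and a positive definite $(d+1)\times(d+1)$ matrix $B_t$, whose top-left $d\times d$ block is denoted by $\Sigma_t^{-1}$. Define
\[
m_t=\norm{\hat\mu_t}_{B_t},\qquad J_t=[\,I,\ -\mu_t\,]\in\R^{d\times(d+1)},
\]
so that $J_t\hat x=x-\mu_t$. The rounds between restarts form an \emph{epoch}, and are numbered from $1$ within it.

\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1} (a restart returns to line 1)}\\
\hline
1&set $\mu_1=0$ and $B_1=\diag(\sigma^{-2}I,R^2)$\\
2&\textbf{for} $t=1,2,\dots$ until the game ends\\
3&\quad sample $X_t\sim\mathcal N(\mu_t,\Sigma_t)$ and play $A_t=X_t/\pi_+(X_t)$\\
4&\quad $Y_t=\pi_+(X_t)[\ell_t(A_t)+\xi_t]+(\pi_+(X_t)-1)/\eps$\\
5&\quad $Z_t=\Sigma_t^{-1}(X_t-\mu_t)$, \ $g_t=Y_tZ_t$, \ $H_t=Y_t(Z_tZ_t^\top-\Sigma_t^{-1})$\\
6&\quad $B_{t+1}=B_t+\eta\lambda J_t^\top H_tJ_t$; \ \textbf{if} $B_{t+1}\not\succ0$ \textbf{then} restart\\
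7&\quad $\mu_{t+1}=\operatorname{arg\,min}_{x\in K_\eps}\norm{x-\mu_t+\eta\Sigma_{t+1}g_t}_{\Sigma_{t+1}^{-1}}$\\
8&\quad \textbf{if} $m_{t+1}>6R$ \textbf{then} restart\\
\hline
\end{tabular}
\end{center}

\paragraph{Computation}
As usual, a membership oracle comes with a ball inside $K$ and a ball containing $K$, and running times may depend polynomially on the logarithm of the ratio of their radii. We use three classical facts.
\begin{enumerate}
\item A convex body whose uniform distribution has mean $0$ and covariance $I$ lies between $\ball(1)$ and $\ball(d+1)$ \cite{KLS95}.
\item In polynomial time, with probability $1-\delta$, one can find coordinates in which this mean has norm at most $0.1$ and this covariance lies between $0.8I$ and $1.2I$ \cite{KLS97}.
\item A convex function can be minimised over $K$ to any inverse-polynomial accuracy in polynomial time \cite[Section 4.3]{GLS}.
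\end{enumerate}
The first two give \eqref{eq:round} after rescaling, and the third implements line 7. The value $\pi_+(X_t)$ is found by bisection, and everything else is linear algebra. Appendix~\ref{app:acc} checks that inverse-polynomial accuracy suffices.

\paragraph{Constants}
We take
\[
R=4Md^{3/2}L^2,\qquad\sigma=\frac{4d}{R},\qquad\lambda=\frac1{RL},\qquad\eta=\frac{R}{L^2\sqrt{dn}},\qquad\eps=\frac{R^2}{\eta n}.
\]
Theorem~\ref{thm:M} then asserts that $\Reg_n\le6n\eps$. If $\eps>1/2$ this holds for any fixed action, which the learner plays instead. So assume $\eps\le1/2$. The definitions give
\begin{equation}\label{eq:const}
R\ge4dL^2,\qquad\sigma\le\sigma M\sqrt d=\frac1{L^2},\qquad\frac\eta\eps=\frac1{dL^4},\qquad\frac L\eps\le\frac1L\sqrt{\frac nd}.
\end{equation}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:M}}

Fix an epoch and condition on the history before it. Let $\bar g_t,\bar H_t,h_t$ be the quantities of Section~\ref{sec:sur} for $(f_t,\mu_t,\Sigma_t)$, with $G=4/\eps$. Since $Y_t=f_t(X_t)+\pi_+(X_t)\xi_t$, we have $\E_{t-1}g_t=\bar g_t$ and $\E_{t-1}H_t=\bar H_t$. Define
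\[
\bar B_t=B_1+\eta\lambda\sum_{s<t}J_s^\top\bar H_sJ_s,\qquad
\Reg^f_t(x)=\sum_{s\le t}\big(\E_{s-1}f_s(X_s)-f_s(x)\big).
\]
By Lemma~\ref{lem:tilt}(a), $B_1=\bar B_1\preceq\bar B_2\preceq\cdots$.

\begin{definition}
Call an index $t$ \emph{accurate} if $\frac12\bar B_t\preceq B_t\preceq\frac32\bar B_t$. The stopping time $\tau$ is the first round $t$ such that $t$ ends the epoch or $t+1$ is not accurate.
\end{definition}

\paragraph{Step 1: Basic bounds}
Every $t\le\tau$ is accurate and has $m_t\le6R$. In particular $\Sigma_t\preceq2\sigma^2I$. If $z\in\R^{d+1}$ has last coordinate $r$, then $z-r\hat\mu_t=(J_tz,0)$ and $R|r|\le\norm z_{B_1}$. Therefore
\begin{equation}\label{eq:key}
\norm{J_tz}_{\Sigma_t^{-1}}=\norm{z-r\hat\mu_t}_{B_t}\le\norm z_{B_t}+6R|r|\le8\norm z_{\bar B_t}\qquad(t\le\tau).
\end{equation}
This inequality takes the place of a focus region. We also need the usual log-determinant bound, proved in Appendix~\ref{app:logdet}.

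\begin{lemma}\label{lem:logdet}
Almost surely, $\sum_{t\le\tau}h_t\le R^2/(4\eta)=n\eps/4$.
\end{lemma}

\paragraph{Step 2: Concentration}
Write
\[
B=B_{\tau+1},\qquad\bar B=\bar B_{\tau+1},\qquad\nu=\eta\sum_{t\le\tau}J_t^\top(g_t-\bar g_t).
\]
Both $B-\bar B$ and $\nu$ are, up to scaling, blocks of one matrix martingale whose increments are controlled by \eqref{eq:key}. Appendix~\ref{app:conc} deduces the following.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/(2n)$,
\[
\text{(a) }\ \tau+1\text{ is accurate},\qquad
\text{(b) }\ \norm\nu_{\bar B^{-1}}\le\frac R2,\qquad
\text{(c) }\ \eta^2\sum_{t\le\tau}\norm{g_t}_{\Sigma_{t+1}}^2\le R^2 .
\]
\end{lemma}

Assume that this event holds. By (a), $\tau$ is the last round of the epoch and line 6 does not cause a restart. So $\mu=\mu_{\tau+1}$ and $m=m_{\tau+1}$ are defined. Since $J_\tau\hat\mu_\tau=0$, we have $\norm{\hat\mu_\tau}_B=m_\tau$. Projections are non-expansive, so (c) gives
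\begin{equation}\label{eq:m}
m\le m_\tau+\norm{\mu-\mu_\tau}_{\Sigma_{\tau+1}^{-1}}\le6R+\eta\norm{g_\tau}_{\Sigma_{\tau+1}}\le7R .
\end{equation}

\paragraph{Step 3: Regret}
Let $x\in K_\eps$. By non-expansiveness and $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\eta\lambda H_t$,
\begin{equation}\label{eq:step}
\norm{x-\mu_{t+1}}_{\Sigma_{t+1}^{-1}}^2\le\norm{x-\mu_t}_{\Sigma_t^{-1}}^2+\eta\lambda\norm{x-\mu_t}_{H_t}^2-2\eta\ip{g_t,\mu_t-x}+\eta^2\norm{g_t}_{\Sigma_{t+1}}^2 .
\end{equation}
Sum over $t\le\tau$. Using (c) and $\norm{\hat x}_B^2=R^2+\norm x^2/\sigma^2+\eta\lambda\sum_{t\le\tau}\norm{x-\mu_t}_{H_t}^2$, we obtain
\[
\eta\sum_{t\le\tau}\ip{g_t,\mu_t-x}\le\tfrac12\norm{\hat x}_B^2-\tfrac12\norm{\hat x-\hat\mu}_B^2=\ip{\hat x,B\hat\mu}-\frac{m^2}2 .
\]
Replacing each $g_t$ by $\bar g_t$ adds exactly $\ip{\hat x,\nu}$ to the left side. Let $y\in\R^{d+1}$ be the solution of
\[
\bar By=B\hat\mu+\nu .
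\]
Then
\begin{equation}\label{eq:lin}
\eta\sum_{t\le\tau}\ip{\bar g_t,\mu_t-x}\le\ip{\hat x,\bar By}-\frac{m^2}2,
\end{equation}
and by (a), (b) and \eqref{eq:m},
\begin{equation}\label{eq:y}
\norm y_{\bar B}=\norm{B\hat\mu+\nu}_{\bar B^{-1}}\le\sqrt{3/2}\,m+R/2\le10R .
\end{equation}

Put $a_t=\lambda J_ty$. By \eqref{eq:key} and \eqref{eq:y}, $\norm{a_t}_{\Sigma_t^{-1}}\le80/L\le L^{-1/2}$. Lemma~\ref{lem:tilt}(c) holds for all such vectors at once, so it applies even though $a_t$ depends on later rounds. After summing and multiplying by $\eta$, its last two terms contribute at most
\[
2\eta\sum_{t\le\tau}h_t+128\,dn\,\frac\eta\eps\,e^{-L/2}\le R^2,
\]
by Lemma~\ref{lem:logdet}, \eqref{eq:const} and $\norm{x-\mu_t}\le8d$. Moreover, $\eta\sum_{t\le\tau}\ip{\bar H_ta_t,\mu_t-x}=-\ip{\hat x,(\bar B-B_1)y}$. Adding \eqref{eq:lin} cancels the terms in $\bar B$ and leaves
\[
\eta\Reg_\tau^f(x)\le\ip{\hat x,B_1y}-\frac{m^2}2+R^2 .
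\]
Now $\norm{\hat x}_{B_1}\le\sqrt2R$ and $\norm y_{B_1}\le\norm y_{\bar B}$. Cauchy--Schwarz and \eqref{eq:y} give $\ip{\hat x,B_1y}\le2Rm+R^2$, and hence
\begin{equation}\label{eq:epoch}
\eta\Reg_\tau^f(x)\le4R^2-\tfrac12(m-2R)^2\qquad\text{for every }x\in K_\eps .
\end{equation}

\paragraph{Step 4: Restarts}
There are at most $n$ epochs, so with probability at least $1-\delta/2$ the event of Lemma~\ref{lem:conc} holds in all of them. An epoch ending in a restart then has $m>6R$, which makes the right side of \eqref{eq:epoch} negative. The final epoch contributes at most $4R^2/\eta=4n\eps$. Numbering the rounds globally again,
\[
\sum_{t=1}^n\big(\E_{t-1}f_t(X_t)-f_t(x)\big)\le4n\eps\qquad\text{for every }x\in K_\eps .
\]
By Lemma~\ref{lem:ext} and convexity, $\ell_t(A_t)\le f_t(X_t)$ and $f_t((1-\eps)x)\le\ell_t(x)+\eps$ for $x\in K$. By Hoeffding--Azuma, $\sum_t(\ell_t(A_t)-\E_{t-1}\ell_t(A_t))\le\sqrt{nL}$ with probability at least $1-\delta/2$. On both events,
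\[
\Reg_n\le\sqrt{nL}+5n\eps\le6n\eps=24Md^2L^4\sqrt n .
\]
This proves Theorem~\ref{thm:M}. For Theorem~\ref{thm:main}, position $K$ as in Section~\ref{sec:alg} and run the algorithm, allowing each a failure probability of $\delta/2$, and use $M\le1$. \qed

\section{Discussion}

\paragraph{The comparator}
Inequality \eqref{eq:epoch} holds on all of $K_\eps$, so the proof never has to locate a minimiser. This is why a single calculation gives both the regret within an epoch and its sign at a restart.

\paragraph{Geometry}
Every position of $K$ considered in \cite{FHLM} satisfies \eqref{eq:round}, so the estimates of $M$ collected there can be substituted in Theorem~\ref{thm:M}. The positioning in \cite[Proposition 13]{BJLR} has $M=O(\sqrt{\log(2d)/d})$ and gives the rate $d^{1.5}\sqrt n$ up to logarithms. We do not reprove these geometric estimates, and neither of our theorems depends on them.

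\appendix

\section{Proof of Lemma \ref{lem:logdet}}\label{app:logdet}

Let $P_t$ be the top-left $d\times d$ block of $\bar B_t$. For $t\le\tau$ we have $P_{t+1}=P_t+\eta\lambda\bar H_t$ and $\frac12P_t\preceq\Sigma_t^{-1}\preceq\frac32P_t$. By \eqref{eq:const}, $\eta\lambda G\le1/(2d)$. Lemma~\ref{lem:tilt}(a) then gives $\eta\lambda h_t\le1$ and $\norm{P_{t+1}}\le\norm{P_t}+\norm{P_t}^{1/2}$, so $\norm{P_{\tau+1}}^{1/2}\le1/\sigma+n$. Since $\det(I+A)\ge1+\tr A$ for $A\succeq0$,
\[
\frac{\det P_{t+1}}{\det P_t}\ge1+\eta\lambda\tr(P_t^{-1}\bar H_t)\ge1+\frac{\eta\lambda h_t}2\ge e^{\eta\lambda h_t/4}.
\]
Taking the product yields $\eta\lambda\sum_{t\le\tau}h_t\le8d\log(1+\sigma n)\le dL$. Finally, $dL/\lambda=dL^2R\le R^2/4$. \qed

\section{A matrix martingale inequality}

\begin{lemma}\label{lem:mart}
Let $\Delta_1,\dots,\Delta_T$ be symmetric $k\times k$ martingale differences, let $0\prec V_1\preceq\dots\preceq V_T$ be predictable, and put $D_t=V_t^{-1/2}\Delta_tV_t^{-1/2}$. Suppose that almost surely $\norm{D_t}\le b$ for all $t$ and $\sum_t\norm{\E_{t-1}D_t^2}\le b^2$, for a constant $b>0$. Then with probability at least $1-p$,
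\[
\Big\|V_T^{-1/2}\Big(\sum_{t\le T}\Delta_t\Big)V_T^{-1/2}\Big\|\le b\log(6k/p).
\]
\end{lemma}

\begin{proof}
Scale so that $b=1$. Let $S_t=V_t^{-1/2}(\sum_{s\le t}\Delta_s)V_t^{-1/2}$, with $V_0=V_1$. Then $S_t=Q_tS_{t-1}Q_t^\top+D_t$, where $Q_t=V_t^{-1/2}V_{t-1}^{1/2}$ is predictable and $\norm{Q_t}\le1$. Put $w_t=\norm{\E_{t-1}D_t^2}$. As $e^u\le1+u+u^2$ on $[-1,1]$, we have $\E_{t-1}e^{\pm D_t}\preceq e^{w_t}I$.

The Golden--Thompson inequality says that $\tr e^{A+D}\le\tr(e^Ae^D)$ for symmetric $A,D$ \cite[Section IX.3]{Bh}. Applying it to $S_t$ and $-S_t$ gives
\[
\E_{t-1}\tr\cosh S_t\le e^{w_t}\tr\cosh(Q_tS_{t-1}Q_t^\top)\le e^{w_t}\tr\cosh S_{t-1},
\]
where the second step holds because multiplying by a contraction increases no singular value. Thus $\exp(-\sum_{s\le t}w_s)\tr\cosh S_t$ is a supermartingale starting at $k$. It follows that $\E e^{\norm{S_T}}\le2\E\tr\cosh S_T\le2ek\le6k$, and Markov's inequality finishes the proof.
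\end{proof}

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Let $p=\delta/(6n)$. For $t\le\tau$, let $W_t=\Sigma_t^{1/2}Z_t$, which is conditionally standard Gaussian, and define
\[
N_t=\hat W_t\hat W_t^\top-I,\qquad U_t=\diag(\Sigma_t^{-1/2}J_t,1),\qquad V_t=\diag(\bar B_t,1).
\]
Put $V=\diag(\bar B,1)$. Inequality \eqref{eq:key} gives $\norm{U_tV_t^{-1/2}}\le8$, and block multiplication shows that
\begin{equation}\label{eq:block}
S:=\eta\sum_{t\le\tau}U_t^\top\big(Y_tN_t-\E_{t-1}[Y_tN_t]\big)U_t=
\begin{pmatrix}(B-\bar B)/\lambda&\nu\\ \nu^\top&0\end{pmatrix}.
\end{equation}
We truncate the increments, bound their variance and apply Lemma~\ref{lem:mart}.

\paragraph{Step 1: Truncation}
Let $\chi_t$ be the indicator that $\norm{\hat W_t}^2\le dL$, $\xi_t^2\le L$ and $\pi_+(X_t)\le2$. By Chernoff's bound, the first two conditions fail with conditional probability $O(e^{-L/4})$.

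For the third, adding an independent centred Gaussian raises the covariance $\Sigma_t$ to $2\sigma^2I$. Hence, by Jensen's inequality,
\[
\E_{t-1}\pi(X_t-\mu_t)\le\sqrt2\,\sigma\,\E_{t-1}\pi(W_t)\le\sqrt2\,\sigma M\sqrt d\le1/4 .
\]
A $c$-Lipschitz function of a standard Gaussian exceeds its mean by $u$ with probability at most $e^{-u^2/(2c^2)}$ \cite[Theorem 5.6]{BLM}. Apply this with $c=\sqrt2\sigma$ and $u=1/4$, and use \eqref{eq:pi}. Altogether, $\E_{t-1}[1-\chi_t]\le e^{-L/5}$.

By \eqref{eq:pi} and Lemma~\ref{lem:ext}, $|Y_t|\le(1+\norm{W_t})(2/\eps+|\xi_t|)$. Also $\norm{N_t}\le\norm{\hat W_t}^2$, so $\E_{t-1}\norm{Y_tN_t}^2=O(d^3n)$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:bias}
\norm{\E_{t-1}[(1-\chi_t)Y_tN_t]}\le1/n .
\end{equation}

\paragraph{Step 2: Variance}
When $\chi_t=1$, we have $f_t(X_t)\le1+2/\eps$ and $|Y_t|\le L/\eps$. By \eqref{eq:const},
\begin{equation}\label{eq:range}
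\chi_tY_t^2\le n/L^2,\qquad\norm{\chi_tY_tN_t}\le\sqrt{dn}.
\end{equation}
On the same event, factoring $f_t(X_t)^2-4$ shows that $f_t(X_t)^2\le4+(4/\eps)(f_t(X_t)-2)_+$. Also $Y_t^2\le2f_t(X_t)^2+8\xi_t^2$. Since $f_t(\mu_t)\le1$, Lemmas~\ref{lem:tilt}(b) and \ref{lem:logdet} give
\[
v_t:=\E_{t-1}[\chi_tY_t^2]\le16+16h_t/\eps,\qquad\sum_{t\le\tau}v_t\le20n .
\]
For a unit vector $u$, the Gaussian $\ip{u,\hat W_t}$ has second moment $1$, so $\E_{t-1}(\ip{u,\hat W_t}^2-L)_+\le1/n$. With \eqref{eq:range} this gives $\E_{t-1}[\chi_tY_t^2\ip{u,\hat W_t}^2]\le Lv_t+1$. As $N_t^2\preceq dL\,\hat W_t\hat W_t^\top+I$ when $\chi_t=1$,
\begin{equation}\label{eq:var}
\sum_{t\le\tau}\norm{\E_{t-1}[\chi_tY_t^2N_t^2]}\le\sum_{t\le\tau}\big(dL(Lv_t+1)+v_t\big)\le49\,dL^2n .
\end{equation}

\paragraph{Step 3: Conclusion}
Take $\Delta_t=U_t^\top(\chi_tY_tN_t-\E_{t-1}[\chi_tY_tN_t])U_t$ for $t\le\tau$, and set $\Delta_t=0$ and $V_t=V$ for $\tau<t\le n+1$. Conjugating by $U_tV_t^{-1/2}$ multiplies norms by at most $64$ and variance bounds by at most $64^2$. So by \eqref{eq:range} and \eqref{eq:var}, Lemma~\ref{lem:mart} applies with $b=448L\sqrt{dn}$.

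With probability at least $1-p$, all the $\chi_t$ equal $1$. Accounting for \eqref{eq:bias}, with probability at least $1-2p$,
\[
\norm{V^{-1/2}SV^{-1/2}}\le\frac{448R}{L}\log\frac{6(d+2)}p+64\eta\le\frac R2 .
\]
No block of a matrix has larger norm than the matrix itself. Since $\lambda R\le1$, \eqref{eq:block} gives (a) and (b).

For (c), apply Lemma~\ref{lem:mart} to the scalars $\chi_tY_t^2-v_t$, stopped at $\tau$, with $V_t=1$ and $b=n$. Their conditional variances sum to at most $20n^2/L^2\le n^2$. Outside a further event of probability $p$, we get $\sum_{t\le\tau}Y_t^2\le20n+n\log(6/p)\le nL$. By (a), $B_{t+1}\succeq\frac12\bar B_t\succeq\frac13B_t$ for all $t\le\tau$, so $\Sigma_{t+1}\preceq3\Sigma_t$. Hence
\begin{equation}\label{eq:slack}
\eta^2\sum_{t\le\tau}\norm{g_t}_{\Sigma_{t+1}}^2\le3\eta^2\sum_{t\le\tau}Y_t^2\norm{W_t}^2\le3\eta^2dL^2n=\frac{3R^2}{L^2}\le R^2 .
\end{equation}
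The total failure probability is at most $3p=\delta/(2n)$. \qed

\section{Approximate computation}\label{app:acc}

Suppose bisection returns $r\in[\pi_+(X_t),\pi_+(X_t)+\kappa]$, which is used in lines 3 and 4. The action is still feasible, and the mean of $Y_t$ given $X_t$ becomes $\phi(X_t,r)$, with $\phi$ as in Lemma~\ref{lem:ext}. Beyond $\pi_+(x)$, the convex function $\phi(x,\cdot)$ has slope in $[0,2/\eps]$. So this mean changes by at most $2\kappa/\eps$, and it still bounds $\ell_t(A_t)$. Keeping $\bar g_t,\bar H_t$ defined through $f_t$, we add $O(d\kappa/\eps)$ to the bias \eqref{eq:bias}, $O(\kappa/\eps^2)$ to the bound on $v_t$, and $2n\kappa/\eps$ to the regret.

Suppose also that line 7 returns a point of $K_\eps$ within distance $\kappa$ of the exact projection. On the event of Lemma~\ref{lem:conc}, Appendix~\ref{app:logdet} shows that the eigenvalues of $\Sigma_{t+1}^{-1}$ lie in $[\frac12\sigma^{-2},\frac32(1/\sigma+n)^2]$. Such a point can therefore be found within a fixed polynomial time budget; if the budget is exceeded, the learner restarts. The approximation adds $\kappa\operatorname{poly}(n,d,L)$ to \eqref{eq:m} and \eqref{eq:step}, which the slack in \eqref{eq:slack} absorbs. Thus the proof holds for a sufficiently small $\kappa=1/\operatorname{poly}(n,d,L)$.

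\end{document}
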